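\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Energy-optimal gaits for planar swimmers]{Existence and non-existence of energy-optimal gaits for planar swimmers with two degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Efficient swimming at low Reynolds number is usually sought among periodic strokes. We ask whether some stroke is optimal among all motions, for planar swimmers whose shapes form a compact convex domain in $\R^2$. Consider an analytic swimmer that can translate, with no net rotation, along a smooth simple interior loop of shapes. We prove that it has an optimal gait for every smooth energy metric if and only if no stroke rotates it. If some stroke does, then for every subshift of binary sequences without three equal consecutive symbols there is a smooth energy whose optimal motions are coded exactly by that subshift. These motions can have positive entropy and include no periodic one. In the other direction, we give a reflection criterion for the existence of an optimal gait. We verify it for the two-legged copepod of Balisacan, Chyba, Shanbrom and Wilkens, with their cost and joint limits, and for Purcell's swimmer with small joint limits. Finally, if the copepod's legs may circle the body while their opening is confined to a suitable narrow range, then it has no optimal gait, except for countably many widths of that range.
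\end{abstract}

\maketitle

\section{Introduction}

A copepod nauplius swims by beating its legs in a steady rhythm, and most swimming robots are also built to repeat a single stroke. At low Reynolds number inertia plays no role, so the path of the body depends only on the sequence of shapes it assumes (\cite{SW}). The dissipated power defines a Riemannian metric on the space of shapes, and swimming with least energy becomes a problem in sub-Riemannian geometry.

In the study of this problem periodicity is normally an assumption: one maximizes the ratio of displacement to length over closed curves of shapes. This has been done numerically for Purcell's three-link swimmer (\cite{TH,RH}) and for Takagi's copepod moving along a line (\cite{Takagi,BBNR}). Optimal strokes with a prescribed displacement along a line are known to exist in great generality (\cite{CGM}). This does not give a most efficient stroke, because longer and longer strokes might do better and better.

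Balisacan, Chyba, Shanbrom and Wilkens (\cite{BCSW}) studied a two-legged copepod which moves in a plane and can turn. Their simulations impose only boundary conditions, yet the legs fall into a repeated symmetric oscillation. Repeated cycles also emerge in the recent computations of \cite{GHRS}. It is natural to ask whether this must happen. When the state space is two-dimensional, as for a swimmer with two shape variables moving along a line, periodic optimal solutions exist by the Poincar\'e--Bendixson theorems of Artstein and Bright (\cite{AB,Bright}). A swimmer which can turn has a third relevant variable, its heading, and those theorems no longer apply.

Here we show that the ability to turn is exactly the dividing line. Our swimmers have two shape variables, ranging over a compact convex domain. Suppose that a swimmer is analytic and translates, without net rotation, along some smooth simple interior stroke. Then it has an optimal gait for every smooth energy if and only if no stroke rotates it (Corollary \ref{cor:iff}). This follows from our main result, Theorem \ref{thm:universal}: for such a swimmer that can turn, any subshift without three equal consecutive symbols codes the optimal motions of a suitable smooth energy. The energies are specially constructed. However, such examples also occur with the equations and the cost of \cite{BCSW}, for a copepod with many legs driven by two motors (Corollary \ref{cor:legs}).

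For a given energy, an optimal gait therefore needs a reason. We find one in a reflection symmetry, combined with an inequality between two efficiencies (Theorem \ref{thm:reflect}). For the two-legged copepod with the cost and constraints of \cite{BCSW} we prove this inequality. It follows that a symmetric gait is optimal among all motions, and that shortest motions consist, up to a bounded remainder, of nearly optimal half-strokes (Theorem \ref{thm:box}). With suitable other joint limits, the same copepod with the same cost has no optimal gait (Theorem \ref{thm:hub}).

Several of our tools are borrowed. The idea of choosing a cost for which a prescribed flow is minimizing is due to Ma\~n\'e (\cite{Mane}). The difficulty here is that the flow involves the heading, while the energy may depend only on the shape. We overcome this by changing the point of the body whose position is tracked, a freedom used for other purposes in \cite{HC}. Our horseshoe is of the anti-integrable type of \cite{AA}. Symmetric and anti-symmetric strokes were shown in \cite{KIK} to be optimal among periodic ones, to leading order in the amplitude, for nearly circular swimmers. Finally, the question itself is an analogue of the finiteness conjecture for products of matrices, disproved in \cite{BM}.

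\section{Methods}

\subsection{Model}

Except in Section \ref{sec:hub}, the shape space $S\subset\R^2$ is compact and convex with nonempty interior. A \emph{swimmer} consists of a real one-form $\omega$ and a complex one-form $a$, both smooth near $S$. A configuration is a triple $(s,\phi,z)\in S\times\R/2\pi\Z\times\mathbb C$ of shape, heading and position. A \emph{motion} is a Lipschitz curve of configurations satisfying
\begin{equation}\label{eq:motion}
\dot\phi=\omega(\dot s),\qquad \dot z=e^{i\phi}a(\dot s).
\end{equation}
These equations are invariant under rigid motions of the plane, reparametrization and time reversal. We write $\Delta$ for the net change of a quantity along a motion.

A \emph{stroke} is a motion whose shape curve is closed. It is \emph{straight} if $\Delta\phi\in2\pi\Z$. Repeating any other stroke keeps the swimmer in a bounded region. By Green's theorem, some stroke rotates the swimmer if and only if $d\omega\not\equiv0$.

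A Lipschitz function $h\colon S\to\mathbb C$ defines a \emph{marked point} $p=z+e^{i\phi}h(s)$, which satisfies
\begin{equation}\label{eq:marked}
\dot p=e^{i\phi}a_h(\dot s),\qquad a_h=a+dh+ih\omega .
\end{equation}
The difference $p-z$ is bounded, and $\Delta p=\Delta z$ for a straight stroke.

\subsection{Equations of Motion}\label{sec:eq}

Our main example is the copepod of \cite{BCSW}. Let $\theta_j$ be the angles between its legs and its body, and let $\alpha_j=\theta_j+\phi$. In complex notation, equations (2)--(4) of that paper are the case $\kappa=0$, $J=2$ of
\begin{equation}\label{eq:legs}
\kappa\dot z+\sum_j\Big(\tfrac32\dot z-\tfrac12e^{2i\alpha_j}\dot{\bar z}+ie^{i\alpha_j}\dot\alpha_j\Big)=0,
\qquad
J\dot\phi+\sum_j\Big(\im(e^{-i\alpha_j}\dot z)+\tfrac23\dot\theta_j\Big)=0 .
\end{equation}
We allow any $\kappa\ge0$ and $J>4/3$. For two legs put
\[
\theta_1=\tfrac\pi2+\sigma-\eps,\qquad \theta_2=\tfrac{3\pi}2+\sigma+\eps,\qquad \beta=\phi+\sigma-\tfrac\pi2,\qquad c=\sin\eps .
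\]
Writing $\dot z=ie^{i\beta}(v_1+iv_2)$, we find that \eqref{eq:legs} becomes
\[
(2+\kappa+2\cos^2\eps)v_1=-2\dot\eps\cos\eps,\qquad (2+\kappa+2c^2)v_2=-2c\dot\beta,\qquad 2cv_2+J\dot\phi=-\tfrac43\dot\sigma .
\]
Define the following functions of $\eps$:
\[
f=\int_0^\eps\frac{2\cos x\,dx}{2+\kappa+2\cos^2x},\qquad
k=\frac{J-4/3}{J-4c^2/(2+\kappa+2c^2)},\qquad
r=\frac{2c}{2+\kappa+2c^2}-f,\qquad A=kr .
\]
For the marked point $w=z+ife^{i\beta}$ the system reduces to
\begin{equation}\label{eq:reduced}
\dot\beta=k(\eps)\dot\sigma,\qquad \dot w=r(\eps)e^{i\beta}\dot\beta=A(\eps)e^{i\beta}\dot\sigma .
\end{equation}
In particular $\omega=(k-1)\,d\sigma$. The function $k$ is even, with $k'>0$ on $(0,\pi/2)$, and $A$ is odd, with $A'(0)>0$. By \emph{the two-legged copepod} we mean the case $\kappa=0$, $J=2$, in which
\begin{equation}\label{eq:explicit}
f=\frac1{\sqrt2}\operatorname{artanh}\frac c{\sqrt2},\qquad k=\frac{1+c^2}3,\qquad A=\frac c3-kf,\qquad r'=\frac{(1-5c^2)\cos\eps}{(2-c^2)(1+c^2)^2}.
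\end{equation}
The constraint $0\le\theta_1\le\pi\le\theta_2\le2\pi$ of \cite{BCSW} reads $|\sigma|+|\eps|\le\pi/2$. The cost used there is $\dot\theta_1^2+\dot\theta_2^2=2(\dot\sigma^2+\dot\eps^2)$, and we drop the factor $2$.

\subsection{Optimal Control Framework}

An \emph{energy} is a smooth Riemannian metric $g$ on $S$. The length $L$ of a motion is the $g$-length of its shape curve. Minimizing $\int g(\dot s,\dot s)\,dt$ in a fixed time is equivalent to minimizing $L$ at constant speed. A \emph{shortest motion} is one of least length between its end configurations.

Let $D(\ell)$ be the largest value of $|\Delta z|$ among motions of length at most $\ell$. This function is subadditive, so the \emph{efficiency}
\[
\eta=\lim_{\ell\to\infty}\frac{D(\ell)}\ell=\inf_{\ell>0}\frac{D(\ell)}\ell
\]
is well defined. Any marked point gives the same $\eta$. Every straight stroke satisfies $|\Delta z|\le\eta L$, and we call it an \emph{optimal gait} if $|\Delta z|=\eta L>0$. No bound is placed on its length or on its number of self-intersections.

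\begin{lemma}\label{lem:join}
Suppose that $d\omega\not\equiv0$ and that some straight stroke has $\Delta z\ne0$. Then configurations whose positions are a bounded distance apart can be joined by motions of bounded length.
\end{lemma}

\begin{proof}
Small loops about a point where $d\omega\neq0$, run in either direction, produce all sufficiently small rotations. Hence any shape and heading can be reached with bounded length. Go to the start of the straight stroke with a chosen heading, perform the stroke, and retrace the approach. The result is a translation of fixed size in an arbitrary direction. Every translation of bounded size is a sum of boundedly many of these.
\end{proof}

Under these hypotheses any motion can be completed to a straight stroke at bounded cost. Thus $\eta$ is the supremum of $|\Delta z|/L$ over straight strokes, and the question is whether it is attained.

\section{Results}

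We begin with swimmers that cannot turn. The following is a version of the planar theorems of \cite{AB,Bright}. We give a direct proof because we use it again later.

\begin{proposition}\label{prop:planar}
Let $\xi$ be a smooth complex one-form on $S$ with $d\xi\not\equiv0$. For any energy, the ratio $|\oint\xi|/L$ attains its maximum over closed curves at a simple closed curve. Consequently, if $d\omega\equiv0$ and $\eta>0$, then some simple stroke is an optimal gait.
\end{proposition}

\begin{proof}
The supremum $\mu$ of the ratio is positive and is approached by closed polygons. A closed polygon splits into simple closed polygons and doubled segments. By the triangle inequality, $\mu$ is therefore approached by simple polygons.

For these, Green's theorem bounds $|\oint\xi|$ by a constant, so their lengths are bounded above. Comparing $\xi$ with a constant form gives $|\oint\xi|\le CL^2$ for every closed curve, so their lengths are also bounded below. A subsequence converges uniformly with bounded speed. The integral passes to the limit and the length does not increase, so the limit is a maximizer. By the same compactness there is a shortest maximizer. It is simple, since a double point would split it into two shorter maximizers.

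If $d\omega\equiv0$, then $\omega=d\varphi$ and $\phi-\varphi(s)$ is constant along motions. Take $\xi=e^{i\varphi}a$. Any path can be closed by a segment, so $\eta=\mu$.
\end{proof}

Taking $\xi=\omega$, we also see that every swimmer that can turn has a simple stroke maximizing rotation per unit length. For the two-legged copepod this is not the triangle which appears in the simulations of \cite[Section 3.3]{BCSW}. Cutting off a corner of size $\tau$ saves a length of order $\tau$ and changes the rotation by $O(\tau^2)$.

\subsection{Swimmers that can turn}

Let $\Omega\subset\{-1,1\}^{\Z}$ be the set of sequences with no three equal consecutive symbols. A \emph{subshift} is a nonempty closed set of sequences which is invariant under the shift and its inverse. The restriction to $\Omega$ is mild, because the substitution $x\mapsto(x,-x)$ encodes every binary sequence by an element of $\Omega$.

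\begin{theorem}\label{thm:universal}
Let $\Gamma$ be a smooth embedded closed curve in the interior of $S$. Suppose that $\Gamma$ is a straight stroke with $\Delta z\ne0$, and that it passes through a point where $d\omega\ne0$. Then for every subshift $\Sigma\subset\Omega$ there are a smooth energy and a marked point $p$ with the following properties.
\begin{enumerate}
\item Every motion satisfies $|\Delta p|\le L$, and $\eta=1$. Call a motion \emph{perfect} if $|\Delta p|=L>0$.
\item For each $x\in\Sigma$ there is a bi-infinite motion $\gamma_x$ which runs around a thin annulus about $\Gamma$ and starts its $n$th lap on the side $x_n$ of $\Gamma$. Up to rigid motions, reparametrization and reversal, the perfect motions are exactly the arcs of the $\gamma_x$.
\item An optimal gait exists if and only if $\Sigma$ contains a periodic sequence.
\item For all $T,\nu>0$ there is $C$ such that, when any shortest motion is cut into consecutive pieces of length $T$, all but $C$ pieces are uniformly $\nu$-close to perfect motions.
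\end{enumerate}
\end{theorem}

For example, $\Sigma$ may be the Thue--Morse subshift, which lies in $\Omega$ and contains no periodic sequence. By \cite{HK} and the substitution above, $\Sigma$ may also have positive entropy and no periodic sequence.

\begin{proof}
We find a marked point with the following property: when it is required to move along a straight line, the shape responds chaotically. We then use the speed of this point to define the energy.

\emph{Step 1: a normal form near $\Gamma$.} Choose the unit of length so that $\Gamma$ has $|\Delta z|=1$. Take coordinates $(t,y)\in\R/\Z\times(-y_0,y_0)$ near $\Gamma=\{y=0\}$, with $d\omega\ne0$ at $(0,0)$. For $t\in\R$, let $(\phi_*,z_*)(t,y)$ be the heading and position reached by following $\Gamma$ from $(0,0)$ to $(t,0)$ and then the coordinate line to $(t,y)$. With a suitable initial heading, $z_*-t$ and $e^{i\phi_*}$ are $1$-periodic in $t$. By construction
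\[
\omega=d\phi_*+W\,dt,\qquad e^{i\phi_*}a=dz_*+E_0\,dt,
\]
where $W$ and $E_0$ vanish on $\Gamma$. For a real constant $\zeta$ put $\psi=\phi-\phi_*$ and $Z=z+e^{i\psi}(t+\zeta-z_*)$. Along any motion near $\Gamma$,
\begin{equation}\label{eq:normal}
d\psi=W\,dt,\qquad dZ=e^{i\psi}(1+E)\,dt,\qquad\text{where } E=E_0+i(t+\zeta-z_*)W .
\end{equation}
Let $W_1(t)=\partial_yW(t,0)$ and $E_1(t)=\im\partial_yE(t,0)$. Since $d\omega\neq0$ at $(0,0)$, we can multiply $y$ by a constant so that $W_1(0)=1$. We then choose $\zeta$ so that $E_1(0)=0$.

\emph{Step 2: the marked point.} Let $q$ be a smooth, odd, nondecreasing function with $q(u)=100(u-1)$ for $u\ge1.01$. Let $\chi\ge0$ be smooth, with support in $(0,1)$ and integral $1$. For small $\tau,\delta>0$ replace $y$ by a new coordinate $u$, defined by
\[
y=\delta\,Y(t,u),\qquad Y(t,u)=\tau u+\tau^{-1}\chi(t/\tau)\,q(u)\quad(0\le t\le1).
\]
Here $Y$ extends smoothly and periodically in $t$, and $\partial_uY\ge\tau$. Put $p=Z+i\delta ue^{i\psi}$ and $N=1+\re E-\delta uW$. Then
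\begin{equation}\label{eq:dp}
dp=e^{i\psi}\big(N\,dt+i(\im E\,dt+\delta\,du)\big).
\end{equation}
Write $\psi=\delta v$. Along the solutions of
\begin{equation}\label{eq:ode}
\frac{du}{dt}=-\frac{N\tan(\delta v)+\im E}{\delta},\qquad \frac{dv}{dt}=\frac W\delta
\end{equation}
we have $dp=N\,dt/\cos\psi$, so $p$ moves parallel to the real axis.

Let $P$ be the time-one map of \eqref{eq:ode}, starting at $t=0$. Because $W$ and $E$ vanish on $\Gamma$, the system is smooth in $\delta$ up to $\delta=0$, where it becomes
\[
\frac{du}{dt}=-v-E_1(t)Y,\qquad \frac{dv}{dt}=W_1(t)Y .
\]
On $[0,\tau]$, with $t/\tau$ as the independent variable, this system is smooth in $\tau$ up to $\tau=0$. As $E_1(0)=0$ and $W_1(0)=1$, its flow over that interval tends to $(u,v)\mapsto(u,v+q(u))$. On $[\tau,1]$ we have $Y=\tau u$, and the flow tends to $(u,v)\mapsto(u-v,v)$. Hence, taking first $\tau$ and then $\delta$ small, we can make $P$ as $C^1$-close as we like on a given compact set to
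\[
P_0(u,v)=\big(u-v-q(u),\;v+q(u)\big).
\]

\emph{Step 3: a horseshoe.} The orbits of $P_0$ are the sequences satisfying $v_n=u_{n-1}-u_n$ and $q(u_n)=2u_n-u_{n+1}-u_{n-1}$. Given $x\in\Omega$, the contraction principle gives a unique bounded solution of
\[
u_n=x_n+\tfrac1{100}(2u_n-u_{n+1}-u_{n-1}).
\]
Each $u_n$ depends continuously on $x$, and $|u_n-x_n|\le1/24$. Every symbol of $x$ has a neighbor of the opposite sign, so $x_n(2u_n-u_{n+1}-u_{n-1})\ge2-4/24$. Thus $x_nu_n>1.018$, and the sequence is an orbit of $P_0$.

These orbits form a compact invariant set on which $P_0$ is conjugate to the shift on $\Omega$. Near this set $DP_0$ is a constant matrix with determinant $1$ and trace $-98$, so the set is hyperbolic. By the structural stability of hyperbolic sets (\cite[Theorem 18.2.1]{KH}), every sufficiently $C^1$-close map has an invariant set conjugate to it by a homeomorphism close to the identity. So $P$ has an invariant set $K$ whose points are coded by $\Omega$, the symbols being the signs of $u$ along the orbit. At $t=0$ we have $y=\delta\tau u$, so these signs record the side of $\Gamma$.

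Suppose that two codes agree for $|n|\le j$. In that range the difference of the two orbits is bounded, and it is propagated by matrices close to $DP_0$. Their expansion rates exceed $50$, so the difference is $O(50^{-j})$ at $n=0$. Thus $K$ is covered by $2^{2j+1}$ sets of diameter $O(50^{-j})$. In particular, $K$ has one-dimensional Hausdorff measure zero.

\emph{Step 4: the energy.} For $x\in\Sigma$ let $\gamma_x$ be the motion given by the solution of \eqref{eq:ode} through the point of $K$ with code $x$. Along these solutions $u$ and $v$ are bounded independently of $\delta$. So for small $\delta$ they stay in the coordinate annulus, with $N>0$ and $\cos\psi>0$. Their union is a compact set $\Lambda$ of pairs $(s,\phi)$. Let $\Lambda_0$ be its projection to $S$.

Near $\Lambda_0$ the point $p$ has the form $z+e^{i\phi}h(s)$. Extend $h$ smoothly to $S$, and choose a smooth function $\rho\ge0$ which vanishes exactly on $\Lambda_0$. Define
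\[
g=|a_h|^2+\rho\,|ds|^2 ,
\]
where $|ds|^2$ is the Euclidean metric. By \eqref{eq:dp}, $a_h\colon T_sS\to\mathbb C$ is invertible near $\Lambda_0$. Hence $g$ is positive definite everywhere. By \eqref{eq:marked} every motion has $|\Delta p|\le L$. Equality holds on the arcs of the $\gamma_x$, which proves (1).

\emph{Step 5: there are no other perfect motions.} Take a perfect motion, parametrize it by arc length $\ell\in[0,L]$, and rotate the plane so that $\Delta p>0$. Then $\dot p=1$ and $\rho(s)=0$ almost everywhere. So $s(\ell)$ stays in $\Lambda_0$, and $(s,\phi)$ is an orbit of the smooth vector field
\[
X\colon\qquad \dot s=a_h^{-1}(e^{-i\phi}),\qquad \dot\phi=\omega(\dot s).
\]
The set $\Lambda$ is invariant under $X$. Replacing $\phi$ by $\phi+\pi$ reverses $X$ and takes $\Lambda$ to another invariant set $\Lambda^*$. We must show that our orbit lies in $\Lambda\cup\Lambda^*$.

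If it does not, then it is disjoint from both sets. Two orbits of $X$ over the same shape have parallel shape velocities only if their headings agree modulo $\pi$. Hence the curve $s(\ell)$ meets the shape curve of every $\gamma_x$ transversally. Let $\Phi(\mathbf u,t)$ be the shape at parameter $t$ of the solution of \eqref{eq:ode} starting at $\mathbf u=(u,v)$. Consider the compact set of triples $(\mathbf u,t,\ell)$ such that $\mathbf u\in K$ has its code in $\Sigma$, $t\in[0,1]$, and $\Phi(\mathbf u,t)=s(\ell)$. Every $\ell\in[0,L]$ occurs in such a triple. By transversality and the implicit function theorem, near each triple $\ell$ is a smooth function of $\mathbf u$. Thus $[0,L]$ is covered by finitely many Lipschitz images of subsets of $K$. This contradicts Step 3 and proves (2).

An optimal gait is a perfect motion along which $(s,\phi)$ closes up, so (3) follows from (2).

\emph{Step 6: shortest motions.} Following a rotated copy of some $\gamma_x$ and applying Lemma \ref{lem:join} at both ends, we see that every shortest motion has $L\le|\Delta p|+C_0$. Hence the nonnegative numbers $T-|\Delta p|$, taken over the pieces, add up to at most $C_0$. By the Arzel\`a--Ascoli theorem, this number has a positive lower bound on pieces which are not $\nu$-close to a perfect motion. This proves (4).
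\end{proof}

\begin{corollary}\label{cor:iff}
Let $a$ and $\omega$ be real analytic. Suppose that some smooth embedded closed curve in the interior of $S$ has $\oint\omega=0$ and $\Delta z\ne0$. Then the swimmer has an optimal gait for every smooth energy if and only if $d\omega\equiv0$. If $d\omega\not\equiv0$, then Theorem \ref{thm:universal} applies to it.
\end{corollary}

\begin{proof}
If $d\omega\equiv0$, apply Proposition \ref{prop:planar}. Otherwise, by analyticity, $d\omega$ does not vanish identically on the region bounded by the curve. Its integral there is zero, so it takes both signs. Remove from the region a small disc on which $d\omega>0$, a small disc on which $d\omega<0$, and two disjoint, much thinner channels joining them to the boundary. Smooth the corners, and adjust one radius so that the net rotation is again zero. Each channel is traversed out and back, so $\Delta z$ changes arbitrarily little. The new boundary satisfies the hypotheses of Theorem \ref{thm:universal}.
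\end{proof}

The next result shows that these phenomena do not require an unusual cost function. They also arise from the cost of \cite{BCSW} when the legs are coupled to two motors.

\begin{corollary}\label{cor:legs}
Consider the copepod \eqref{eq:legs} with $104$ legs, $\kappa=0$, any $J>4/3$, and the cost $\sum\dot\theta_j^2$. For every subshift $\Sigma\subset\Omega$ there are smooth functions $\theta_j(s)$ on a square $S$, with no two legs ever meeting, such that the resulting swimmer satisfies the conclusions of Theorem \ref{thm:universal}, after the cost is multiplied by a constant.
\end{corollary}

\begin{proof}
Let two legs move as in Section \ref{sec:eq}, with $S=\{|\sigma|+|\eps|\le\pi/8\}$. Arrange the others in $34$ triples, with angles
\[
\vartheta_j^\pm\pm\xi_j(s)+2\pi l/3,\qquad j=1,\dots,17,\quad l=0,1,2 .
\]
Here the $\vartheta_j^\pm$ are distinct constants in $(0,\pi/48)$. If the functions $\xi_j$ are small, then no two legs meet.

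Over each triple, the sums of $e^{i\alpha}$ and of $e^{2i\alpha}$ vanish. The angular velocities of opposite triples cancel. So, whatever the $\xi_j$ are, the equations of motion are those of two legs with $\kappa=153$. Consider a circle of small radius $\lambda$ about the origin of $S$. By \eqref{eq:reduced} it has $\oint\omega=0$ and $|\Delta z|=\pi A'(0)\lambda^2+O(\lambda^3)$, and it contains points where $d\omega\neq0$. Theorem \ref{thm:universal} therefore provides an energy $g$.

The cost of the $104$ legs is $2(d\sigma^2+d\eps^2)+6\sum d\xi_j^2$. For large $M$ the form $\frac16\big(Mg-2(d\sigma^2+d\eps^2)\big)$ is a Riemannian metric on $S$, and it extends to a closed surface. By \cite[Theorem 2]{Nash}, a smooth closed Riemannian surface has a smooth isometric embedding in an arbitrarily small ball of $\R^{17}$. Take its components as the $\xi_j$. The cost is then $Mg$.
\end{proof}

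\subsection{Symmetric swimmers}

Write $s=(\sigma,\eps)$ and $\iota(\sigma,\eps)=(\sigma,-\eps)$. A swimmer with an energy is \emph{symmetric} if $\iota$ preserves $S$ and $g$, and $\iota^*\omega=\omega$, $\iota^*a=-a$. This holds when $\iota(s)$ is the shape $s$ turned through the angle $\pi$. Examples are the two-legged copepod, and Purcell's swimmer with equal outer links and dissipated power as its energy.

Let $\eta_+$ be the efficiency of the swimmer restricted to $S_+=S\cap\{\eps\ge0\}$. An \emph{excursion} is a motion of positive length in $S_+$ or $\iota(S_+)$ which starts and ends on the axis $\eps=0$. It is \emph{optimal} if $|\Delta z|=\eta L$. We compare excursions as curves $(s,\phi)$ with constant speed on $[0,1]$.

\begin{theorem}\label{thm:reflect}
Suppose that a symmetric swimmer has $\eta_+<\eta$. Then it has an optimal gait, which consists of an optimal excursion followed by its mirror image run backward.

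Suppose also that $d\omega\not\equiv0$. Then every shortest motion has length $|\Delta z|/\eta+O(1)$. For each $\nu>0$, apart from a portion whose length is bounded in terms of $\nu$ alone, it consists of excursions which are uniformly $\nu$-close to optimal ones.
\end{theorem}

\begin{proof}
Let $(s,\phi)$ be an excursion on $[0,T]$. By symmetry, $(\iota s(T-t),\phi(T-t))$ is a motion with the same displacement. Together the two form a straight stroke. So the supremum $\eta^*$ of $|\Delta z|/L$ over excursions is at most $\eta$.

Fix $\eta_+<\mu<\mu'<\eta$. Motions in either half of $S$ satisfy $|\Delta z|\le\mu L+C$. An arbitrary motion consists of at most two end pieces, each lying in one half, of countably many excursions, and of times spent on the axis. At almost all of the latter $\dot z=0$, because $a$ vanishes on vectors tangent to the axis. Hence $|\Delta z|\le\max(\eta^*,\mu)L+2C$ for all motions, and it follows that $\eta^*=\eta$.

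Along an excursion of length $L$, the form $e^{i\phi}a$ differs by $O(L)$ from a constant multiple of $d\eps$, whose integral is zero. Thus $|\Delta z|=O(L^2)$. Combined with $|\Delta z|\le\mu L+C$, this confines the lengths of excursions with $|\Delta z|\ge\mu'L$ to a compact interval of positive numbers. The Arzel\`a--Ascoli theorem now gives an optimal excursion, and hence the gait.

If $d\omega\not\equiv0$, then repeating the gait and applying Lemma \ref{lem:join} shows that shortest motions have $\eta L\le|\Delta z|+C'$. The opposite bound was proved above. Rotate the plane so that $\Delta z\ge0$, and assign to each part of the motion the defect $\eta L-\re\Delta z$. The defects add up to at most $C'$. An end piece has defect at least $(\eta-\mu)L-C$, the part on the axis has defect $\eta L$, and every excursion has nonnegative defect. An excursion with $|\Delta z|<\mu'L$ has defect at least $(\eta-\mu')L$. So the end pieces, the part on the axis and these inefficient excursions have bounded total length. The remaining excursions have bounded lengths. By compactness, those which are not $\nu$-close to an optimal one have defect bounded away from zero, so there are boundedly many of them.
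\end{proof}

\begin{corollary}\label{cor:small}
Consider a symmetric swimmer with the origin in the interior of $S$, and suppose that $da+i\omega\wedge a\ne0$ there. Then for all small $\lambda>0$ its restriction to $\lambda S$ has an optimal gait.
\end{corollary}

\begin{proof}
Choose a marked point with $h$ linear and $a_h(0)=0$. Then $da_h(0)=F\,d\sigma\wedge d\eps$ with $F\ne0$. Let $\mu$ be the largest ratio of signed area to length for closed curves in $S_+$, measured in the constant metric $g(0)$. Fix $M$, and close a path of length at most $M\lambda$ in $\lambda S_+$ by a segment. Along the path the heading varies by $O(M\lambda)$, and $a_h=O(\lambda)$. Hence $|\Delta p|\le(|F|\mu M+C)\lambda^2+O_M(\lambda^3)$. Letting $\lambda\to0$ and then $M\to\infty$ gives $\limsup\eta_+/\lambda\le|F|\mu$.

By Proposition \ref{prop:planar}, $\mu$ is attained by a simple curve, and hence by the boundary of its convex hull $Q$. Slide $Q$ parallel to the $\eps$-direction until it touches the axis. It stays in $S_+$, because $S$ is convex and symmetric. The convex hull of $Q\cup\iota(Q)$ has at least twice the area of $Q$. By Cauchy's formula for the perimeter in terms of widths, it has strictly less than twice the perimeter. Its boundary, scaled by $\lambda$, is a straight stroke by symmetry. Therefore $\liminf\eta/\lambda>|F|\mu$, and Theorem \ref{thm:reflect} applies.
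\end{proof}

Small strokes about the straight shape displace Purcell's swimmer in proportion to their area (\cite{BKS}). So it has an optimal gait when its joint angles are restricted to a sufficiently small square about that shape. It can also turn (\cite{GMZ}), so by Corollary \ref{cor:iff} the same swimmer has no optimal gait for certain other smooth energies.

The joint range in \cite{BCSW} is not small, and we need a quantitative argument.

\begin{theorem}\label{thm:box}
The two-legged copepod with shape space $|\sigma|+|\eps|\le\pi/2$ and energy $d\sigma^2+d\eps^2$ satisfies $\eta_+<0.041<\eta$. Hence it has an optimal gait, and all conclusions of Theorem \ref{thm:reflect} hold.
\end{theorem}

\begin{proof}
Let $\eps_j=j\pi/20$ for $0\le j\le10$. Let $m(\eps)$ be the piecewise linear function with the values at these nodes listed in Table \ref{table}. On $S_+$ use the marked point
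\[
p=w-e^{i\beta}\big(m\sigma+i(0.11-0.01\sigma^2)\big).
\]
By \eqref{eq:reduced} we have $\dot p=e^{i\beta}\big((V_1+iV_2)\dot\sigma-V_3\dot\eps\big)$, where
\[
V_1=A+k(0.11-0.01\sigma^2)-m,\qquad V_2=\sigma(0.02-km),\qquad V_3=\sigma m' .
\]
Therefore $\eta_+\le\sup|V|$, with $V=(V_1,V_2,V_3)$. For fixed $\eps$, $|V|^2$ is a convex function of $\sigma^2$. So it suffices to bound $|V|$ on the two segments $\sigma=0$ and $\sigma=\pi/2-\eps$. On the first of these $V_2=V_3=0$. Table \ref{table}, computed from \eqref{eq:explicit}, shows that $|V|\le0.0361$ at the nodes of both.

\begin{table}[ht]
\caption{Values at $\eps_j$, in units of $10^{-3}$. The last four rows refer to $\sigma=\pi/2-\eps_j$, and use the larger one-sided value of $|V_3|$.}\label{table}
\footnotesize\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|rrrrrrrrrrr|}\hline
$j$&0&1&2&3&4&5&6&7&8&9&10\\\hline
$k$&333.3&341.5&365.2&402.0&448.5&500.0&551.5&598.0&634.8&658.5&666.7\\
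$A$&0&25.3&45.7&56.7&55.6&41.5&16.0&$-16.5$&$-49.0$&$-73.2$&$-82.2$\\
$m$&63&63&66&68&69&67&63&55&44&32&26\\
$V_1$ at $\sigma=0$&$-26.3$&$-0.1$&19.8&32.9&36.0&29.5&13.6&$-5.7$&$-23.1$&$-32.7$&$-34.8$\\\hline
$V_1$&$-34.6$&$-6.9$&14.1&28.1&32.0&26.4&11.5&$-7.1$&$-23.8$&$-32.9$&$-34.8$\\
$|V_2|$&1.6&2.1&5.2&8.1&10.3&10.6&9.3&6.1&2.5&0.2&0\\
$|V_3|$&0&27&24&14&12&20&32&33&24&12&0\\
$|V|$&34.6&28.0&28.3&32.4&35.7&34.8&35.2&34.3&33.9&35.0&34.8\\\hline
\end{tabular}
\end{table}

Between nodes we estimate second derivatives with respect to $\eps$ along the two segments. For any constant $h_0$,
\begin{equation}\label{eq:second}
3(A+h_0k)''=\Big(-2c+\frac{3c^3}{(2-c^2)^2}\Big)-2(f-h_0)\cos2\eps-f'\sin2\eps .
\end{equation}
The first term lies in $[-2,1]$. Moreover $|f-0.11|\le0.514$ and $0\le f'\le1/2$, so $|(A+0.11k)''|\le1.18$. We also have $k\le2/3$, $|k'|\le1/3$, $|k''|\le2/3$, $m\le0.069$ and $|m'|\le0.077$. These give $|V_1''|\le1.24$, $|V_2''|\le0.31$ and $V_3''=0$, so $|V''|\le1.3$. Hence $V$ differs from its linear interpolant by at most $1.3(\pi/20)^2/8<0.0041$. We conclude that $\eta_+\le0.0402$.

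For the lower bound, consider the excursion which starts at $(-\pi/2,0)$, follows the boundary up to $\eps=\eps_3$, crosses at that level, and follows the boundary down to $(\pi/2,0)$. Half its length is $(7+3\sqrt2)\pi/20<1.767$. Choose the heading so that $\beta=0$ at the midpoint. Then $|\beta|\le k_3\pi/2$ throughout, where $k_3=k(\eps_3)$. By \eqref{eq:second} with $h_0=0$, the function $A$ is concave on $[0,\eps_3]$, so the trapezoid rule underestimates its integral. Therefore
\[
\tfrac12\re\Delta w\ge\frac{A(\eps_3)}{k_3}\sin\frac{7\pi k_3}{20}+\cos\frac{\pi k_3}2\int_0^{\eps_3}A\,d\eps\ge0.0603+0.0125 .
\]
Since $w=z$ on the axis, doubling this excursion gives $\eta\ge0.0728/1.767>0.041$.
\end{proof}

\subsection{The copepod with other joint limits}\label{sec:hub}

We now let the two legs travel all the way around the body and restrict only the angle between them. The shape space is then an annulus. The definitions of efficiency and of an optimal gait are unchanged.

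\begin{theorem}\label{thm:hub}
Fix $0<\eps_0<\arcsin(1/\sqrt5)$. Consider the two-legged copepod with energy $d\sigma^2+d\eps^2$ on the shape space $\sigma\in\R/2\pi\Z$, $\eps_0\le\eps\le\eps_0+d$. For all but countably many sufficiently small $d>0$ it has no optimal gait, and its efficiency is attained by a quasi-periodic motion.
\end{theorem}

\begin{proof}
By \eqref{eq:reduced}, motions correspond to paths in the cylinder of pairs $(\beta,\eps)$. The metric there is $d\beta^2/k^2+d\eps^2$, and the displacement is $\int re^{i\beta}d\beta$. This form has integral zero around each boundary circle, so the proof of Proposition \ref{prop:planar} applies. Thus $\eta$ is the largest ratio of displacement to length for closed curves in the cylinder, and a simple curve attains it.

Call a closed curve \emph{best} if $\oint r\cos\beta\,d\beta=\eta L>0$. After a rotation of the plane, an optimal gait gives a best curve for which $\Delta\sigma=\oint d\beta/k$ lies in $2\pi\Z$. We determine all best curves. Write $k_0=k(\eps_0)$ and $r_1=r'(\eps_0)>0$. Asymptotic notation refers to $d\to0$. The rectangle $|\beta|\le\sqrt d$ of full height shows that
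\begin{equation}\label{eq:lower}
\eta\ge(1-o(1))\,k_0r_1d/2 .
\end{equation}

\emph{Step 1: a simple best curve is symmetric and meets both boundary circles.} A non-contractible simple curve has $|\oint r\cos\beta\,d\beta|\le(2+o(1))r_1d$ and $L\ge(2\pi-o(1))/k_0$. By \eqref{eq:lower} it is not best. So a simple best curve lifts to a Jordan curve in the strip, with interior $Q$, and $|\int_Qr'\cos\beta|=\eta L$.

Let $I$ be the projection of $Q$ to the $\beta$-axis. Since $L\ge2|I|/\max k$, inequality \eqref{eq:lower} forces the positive or the negative part of $\cos\beta$ to have average $1-o(1)$ on $I$. Thus $I$ lies within $o(1)$ of a multiple of $\pi$. Translating $\beta$ by $\pi$ and reversing the curve preserves best curves, so we may take this multiple to be $0$.

Let $(e_0,e_1)$ be the projection of $Q$ to the $\eps$-axis, and let $2b(\eps)$ be the measure of the section of $Q$ at height $\eps$. Put $G(b)=\int r'\sin b\,d\eps$. Let $L(b)$ be the length of the graph of $b$, completed by segments to a curve from $(0,e_0)$ to $(0,e_1)$. Steiner symmetrization does not increase the perimeter within any horizontal strip (\cite{CCF}). After a change of the coordinate $\eps$, our metric is the Euclidean one times a function of the height. Hence $b$ has bounded variation and $L\ge2L(b)$. It follows that
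\[
\eta L=\int_Qr'\cos\beta\le2G(b)\le2\eta L(b)\le\eta L .
\]
The middle inequality holds because the completed graph and its mirror image form a closed curve. So equality holds throughout. In particular $Q=\{|\beta|<b(\eps)\}$ up to a null set, and $b$ determines the Jordan curve.

From $\eta L(b)=G(b)\le(1+o(1))r_1d\sup b$ and \eqref{eq:lower} we get $2\sup b/k_0\ge(1-o(1))L(b)$. Also $L(b)^2\ge(e_1-e_0)^2+(2\sup b/\max k)^2$. Hence $e_1-e_0=o(L(b))$. If $e_1-e_0<d$, we can stretch the graph in the $\eps$-direction by a factor $1+\lambda$ with $\lambda>0$ small. This multiplies $G$ by at least $1+\lambda(1-o(1))$ and $L(b)$ by at most $1+\lambda\,o(1)$, which contradicts the definition of $\eta$. So $(e_0,e_1)=(\eps_0,\eps_0+d)$.

\emph{Step 2: a candidate for $b$.} For small parameters $\beta_0$ and $\mu$, solve
\[
\frac{d\eps}{d\vartheta}=\frac{\mu\sin\vartheta}{R},\qquad \frac{d\beta}{d\vartheta}=\frac{\mu k\cos\vartheta}{R},\qquad R=kr'\cos\beta-\mu\frac{k'}k\cos\vartheta,
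\]
for $0\le\vartheta\le\pi$, starting at $(\beta_0,\eps_0)$. The solution is analytic in $(\beta_0,\mu)$ near $(0,0)$. For $\mu>0$ it is a graph $\beta=b_*(\eps)$ with tangent angle $\vartheta$, and
\begin{equation}\label{eq:EL}
\frac d{d\eps}\,\frac{\cos\vartheta}{k}=-\frac{r'\cos b_*}{\mu}.
\end{equation}
Its height is $\mu\big(2/(k_0r_1\cos\beta_0)+O(\mu)\big)$. Counting the two end segments with the sign of $b_*$, we have
\[
\mu^{-1}G(b_*)-L(b_*)=\frac2{k_0}(\tan\beta_0-\beta_0)+\mu H(\beta_0,\mu)
\]
with $H$ analytic. When $\beta_0=0$, the graph is to leading order a semicircle of radius $\mu/(k_0r_1)$. This gives $H(0,0)=-\pi/(2k_0r_1)$.

By the implicit function theorem, $G(b_*)=\mu L(b_*)$ along an analytic curve $\mu=\mu(\beta_0)\sim4r_1\beta_0^3/(3\pi)$. For small $\beta_0>0$ we then have $0<b_*<1$, and the height increases from $0$ as $\beta_0$ increases. So each small $d$ is the height for exactly one small $\beta_0>0$.

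\emph{Step 3: $b=b_*$.} The form $\sin\vartheta\,d\eps+k^{-1}\cos\vartheta\,d\beta$, with $\vartheta=\vartheta(\eps)$, has norm one. Integrate it over the completed graph of $b$, and integrate by parts using \eqref{eq:EL}. This gives
\[
G(b)-\mu L(b)\le\int r'\,(\sin b-b\cos b_*)\,d\eps-\mu\int\sin\vartheta\,d\eps .
\]
For $b_*$ in place of $b$ both sides equal zero. On $[0,1]$ the function $x\mapsto\sin x-x\cos b_*$ has its only maximum at $x=b_*$. Thus $G(b)\le\mu L(b)$, with equality only if $b=b_*$ almost everywhere. But $G(b)=\eta L(b)$, and $\eta\ge\mu$ because $b_*$ is a competitor. Hence $b=b_*$.

\emph{Step 4: the curve does not close up in shape space.} We have shown that there are exactly two simple best curves. They are disjoint and differ by a translation through $\pi$. A best curve with a double point splits there into two best curves, and the lengths of best curves are bounded below. So every best curve splits into finitely many simple ones, and by connectedness these all coincide. Therefore $|\Delta\sigma|=n\Theta$ for some integer $n\ge1$, where
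\[
\Theta=2\int_{\eps_0}^{\eps_0+d}\frac{k'}{k^2}\,b_*\,d\eps .
\]
The function $\Theta$ is analytic in $\beta_0$, vanishes at $\beta_0=0$, and is positive for small $\beta_0>0$. So $\Theta/2\pi$ is rational for only countably many $\beta_0$. For all others there is no optimal gait. Repeating the best curve then gives a quasi-periodic motion of efficiency $\eta$, in which $\sigma$ shifts by $\pm\Theta$ in each cycle.
\end{proof}

\section{Discussion and Conclusions}

We have examined the assumption that the most efficient way to swim is to repeat a stroke. With two shape variables it is always justified for swimmers that cannot turn. For those that can, and that swim straight along a simple loop as in Theorem \ref{thm:universal}, the answer depends on the energy, and optimal motions can be as complicated as an arbitrary binary subshift. When no optimal gait exists, the supremum over strokes still equals the true efficiency, but every stroke can be improved.

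For the copepod of \cite{BCSW}, Theorem \ref{thm:box} accounts for the regular oscillation seen in the simulations: over long distances an optimal swimmer must keep returning to the shapes in which its legs are opposite. Along the gait of Theorem \ref{thm:reflect}, the track of the body is invariant under a half-turn about the end of each excursion. Inflectional elastica have the same symmetry, which may explain part of the resemblance observed in \cite{BCSW}. We have not decided whether the track is an elastica. Nor have we shown that the optimal excursion is unique up to symmetry, so we do not claim that every long shortest motion follows one and the same gait.

Several questions remain. The energies of Theorem \ref{thm:universal} are smooth but in general not analytic, and the analytic example of Theorem \ref{thm:hub} relies on a continuous symmetry. We do not know whether a generic energy has an optimal gait. Corollary \ref{cor:iff} also leaves out swimmers that can go straight only along self-intersecting strokes. Finally, it would be interesting to test the inequality $\eta_+<\eta$ for Purcell's swimmer with large joint limits, and to find a substitute for the reflection argument when the copepod moves four or six legs independently.

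\begin{thebibliography}{99}

\bibitem{AB} Z. Artstein, I. Bright, Periodic optimization suffices for infinite horizon planar optimal control, \textit{SIAM J. Control Optim.}, \textbf{48} (2010), 4963--4986.

\bibitem{AA} S. Aubry, G. Abramovici, Chaotic trajectories in the standard map: the concept of anti-integrability, \textit{Physica D}, \textbf{43} (1990), 199--219.

\bibitem{BCSW} J. Balisacan, M. Chyba, C. Shanbrom, G. Wilkens, Geometric methods for efficient planar swimming of copepod nauplii, arXiv:2104.09610, (2021).

\bibitem{BKS} L.E. Becker, S.A. Koehler, H.A. Stone, On self-propulsion of micro-machines at low Reynolds number: Purcell's three-link swimmer, \textit{J. Fluid Mech.}, \textbf{490} (2003), 15--35.

\bibitem{BBNR} P. Bettiol, B. Bonnard, A. Nolot, J. Rouot, Sub-Riemannian geometry and swimming at low Reynolds number: the copepod case, \textit{ESAIM: COCV}, \textbf{25} (2019), 9.

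\bibitem{BM} T. Bousch, J. Mairesse, Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture, \textit{J. Amer. Math. Soc.}, \textbf{15} (2002), 77--111.

\bibitem{Bright} I. Bright, Planar infinite-horizon optimal control problems with weighted average cost and constraints, applied to Cheeger sets, arXiv:1311.0328, (2013).

\bibitem{CGM} T. Chambrion, L. Giraldi, A. Munnier, Optimal strokes for driftless swimmers: a general geometric approach, \textit{ESAIM: COCV}, \textbf{25} (2019), 6.

\bibitem{CCF} M. Chleb\'ik, A. Cianchi, N. Fusco, The perimeter inequality under Steiner symmetrization: cases of equality, \textit{Ann. of Math.}, \textbf{162} (2005), 525--555.

\bibitem{GMZ} L. Giraldi, P. Martinon, M. Zoppello, Controllability and optimal strokes for $N$-link microswimmer, \textit{52nd IEEE Conference on Decision and Control}, (2013).

\bibitem{GHRS} O. Gross, F. Hartwig, M. Rumpf, P. Schr\"oder, Sub-Riemannian boundary value problems for optimal geometric locomotion, arXiv:2602.12199, (2026).

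\bibitem{HK} F. Hahn, Y. Katznelson, On the entropy of uniquely ergodic transformations, \textit{Trans. Amer. Math. Soc.}, \textbf{126} (1967), 335--360.

\bibitem{HC} R.L. Hatton, H. Choset, Optimizing coordinate choice for locomoting systems, \textit{IEEE International Conference on Robotics and Automation}, (2010), 4493--4498.

\bibitem{KIK} T. Kanazawa, K. Ishimoto, K. Kawaguchi, Hydrodynamic origins of symmetric swimming strategies, arXiv:2603.08444, (2026).

\bibitem{KH} A. Katok, B. Hasselblatt, \textit{Introduction to the Modern Theory of Dynamical Systems}, Cambridge University Press, 1995.

\bibitem{Mane} R. Ma\~n\'e, On the minimizing measures of Lagrangian dynamical systems, \textit{Nonlinearity}, \textbf{5} (1992), 623--638.

\bibitem{Nash} J. Nash, The imbedding problem for Riemannian manifolds, \textit{Ann. of Math.}, \textbf{63} (1956), 20--63.

\bibitem{RH} S. Ramasamy, R.L. Hatton, The geometry of optimal gaits for drag-dominated kinematic systems, \textit{IEEE Trans. Robotics}, \textbf{35} (2019), 1014--1033.

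\bibitem{SW} A. Shapere, F. Wilczek, Geometry of self-propulsion at low Reynolds number, \textit{J. Fluid Mech.}, \textbf{198} (1989), 557--585.

\bibitem{Takagi} D. Takagi, Swimming with stiff legs at low Reynolds number, \textit{Phys. Rev. E}, \textbf{92} (2015), 023020.

\bibitem{TH} D. Tam, A.E. Hosoi, Optimal stroke patterns for Purcell's three-link swimmer, \textit{Phys. Rev. Lett.}, \textbf{98} (2007), 068105.

\end{thebibliography}
\end{document}
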